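# Logarithmic and minimax regret for distributed learning in congested environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much welfare must non-communicating agents lose while they learn to share congested resources? We study $N$ agents with individual valuations of $M$ resources, each divided equally among its users. Boyarski, Leshem and Krishnamurthy obtained regret $O(\log^{3+\delta}T)$ using a parameter tuned to the instance. We give a fully distributed algorithm with regret $O(\log T)$ that knows neither $N$, nor $T$, nor the sub-optimality gap $\Delta$. For small gaps its coefficient is $O(NM/\Delta)$, which is optimal. The same algorithm is minimax optimal up to logarithmic factors. If $N\ge 8M$, $T\ge NM^2$, and every agent values some resource at $1/2$ or more, the minimax regret is
$$\tilde\Theta\Big(\min\big\{(NM^2)^{1/3}T^{2/3},\ N\sqrt{MT}\big\}\Big),$$
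with or without a central controller.

*Keywords:* distributed learning, congestion games, logarithmic regret, minimax regret.

## I. Introduction

Consider $N$ agents that repeatedly choose among $M$ resources, where $N$ may be far larger than $M$. An agent's utility is its own valuation of the chosen resource divided by the number of agents using it. The agent sees only a noisy version of this utility. The common goal is to maximize the sum of the utilities.

Boyarski, Leshem and Krishnamurthy [1] introduced this problem, motivated by spectrum sharing and cloud computing. Their Estimation, Negotiation, and Exploitation (ENE) algorithm builds on the dynamics of [2], [3]. Their main result (Theorem IV.1 of the arXiv version) says that for each instance some value of a perturbation parameter gives regret $O(\log^{3+\delta}T)$.

This paper replaces that bound by $O(\log T)$, removes the tuning, and determines how the worst-case regret depends on $N$, $M$ and $T$. Both upper bounds are achieved by one algorithm, Seat, Estimate, Exploit (SEE), and are stated in Theorem IV.1.

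The minimax rate has two regimes because congestion weakens observations. An agent that shares a resource among $\ell$ users learns its valuation $\ell^2$ times more slowly than it would alone. Isolating a few agents speeds up their learning, but the rest must crowd onto one resource, whose value may then be lost. Isolation is worthwhile until $T\approx N^4/M$. Before that time even a central controller cannot avoid $T^{2/3}$ growth.

The closest other work is by Magesh and Veeravalli [4], who obtain $O(\log^{1+\delta}T)$ for heterogeneous load-dependent rewards. Their agents have identifiers, and their rewards vanish above a known load. Neither holds here. Logarithmic regret is known for heterogeneous collision games with collision indicators and $N\le M$ [8], [9], and for shareable resources with common valuations and feedback about the load [5]. The congestion game results of [6] concern Nash regret rather than welfare. We know of no earlier $O(\log T)$ bound or minimax rate for the model of [1].

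Several of our tools are borrowed. Signalling through deliberate interference was developed in [7], and elimination by a leader in [8]. Error-correcting codes are used for such signals in [10]. Time-division seats and adaptation to an unknown signal level appear in [11]. Elimination with an optimal design is treated in [12], [13], and epochs of squaring length in [17]. Our test for being alone uses the binomial identity with which [1] estimates $N$. The main new ingredients are the conversion of near-optimal congested allocations into near-optimal matchings, which makes both isolation and signalling cheap, and the minimax lower bound.

Section II defines the problem and Section III presents the algorithm. Section IV bounds its regret. Section V gives the examples that prove the lower bounds. Auxiliary facts are collected in the appendix.

## II. Cooperative Sharing of Congested Resources

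Let $N\ge M\ge2$. In slot $t$ agent $n$ chooses a resource $a_n^t\in[M]$; it cannot stay idle. For an *allocation* $a\in[M]^N$, the *load* $\ell_n(a)$ is the number of agents on resource $a_n$. Agent $n$ observes only
$$r_n^t=\frac{U_{n,a_n^t}}{\ell_n(a^t)}+\nu_n^t .$$
The noises are zero-mean, sub-Gaussian, and independent over agents and slots. Upper bounds on the valuations and on the variance proxy are known. After rescaling, $U_{n,m}\in[0,1]$ and the proxy is at most $1$. The agents know $M$ and the slot number, and they run the same program with private randomness.

For a pair $e=(n,m)$ put $x_a(e)=\mathbb 1(a_n=m)/\ell_n(a)$. The *welfare* is
$$W(a)=\langle x_a,U\rangle .$$
Each row of the matrix $x_a$ sums to at most $1$, and each nonzero column sums to exactly $1$. Hence $\sum_e x_a(e)\le M$ and $0\le W\le M$.

Let $a^*$ maximize $W$ and let $W^*=W(a^*)$. The *gap* and the *signal level* are
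$$\Delta=W^*-\max_{a\ne a^*}W(a),\qquad u=\min_n\max_m U_{n,m}.$$
Both are unknown to the agents. In [1] the valuations are independent continuous random variables, so both are positive almost surely. The *regret* is
$$R(T)=TW^*-\mathbb E\sum_{t=1}^TW(a^t).$$
Throughout, $C$ denotes an absolute constant that may change from line to line.

## III. Learning the Optimal Allocation

Epoch $j=1,2,\dots$ lasts $H=2^{2^j}$ slots and uses the confidence parameter $L=4\log_2H$. Each epoch starts from scratch and is cut off when its slots run out. There are three kinds of phase.

1. In the *Seating Phase* the agents acquire ranks, elect a leader and learn $N$.
2. In an *Estimation Phase* they evaluate the allocations that may still be optimal.
3. In an *Exploitation Phase* they play the best allocation found.

Seating happens once per epoch. The other two phases then alternate in rounds. All messages below are carried by the agents' resource choices.

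**Seating Phase.** The agents make *attempts* indexed by $(s,i)$, $1\le i\le s$, in lexicographic order. An attempt uses
$$K=2^i,\quad g=2^{s-i},\quad \gamma=g^{-1/2},\quad S=8sK,\quad D=1000gL .$$
Here $K$ is a guess for $N$, and $\gamma$ is a guess for $u$. A *block on $m$* consists of two halves of $D$ slots. During such a block, an agent that is not playing $m$ plays resource $1$, or resource $2$ if $m=1$.

An attempt begins with $S$ *trials*, each made of one block on every resource. An unseated agent enters each trial with probability $1/K$. In the block on $m$, an entrant plays $m$ throughout the first half, and independently with probability $1/2$ in each slot of the second half. Let $X$ be its average reward in the first half. Let $Y$ be $2/D$ times the sum of its rewards on $m$ in the second half. If
$$X\ge1.1\gamma\quad\text{and}\quad Y-X\le0.2\gamma \tag{1}$$
for some $m$, then at the end of the trial the agent takes the trial number as its *seat* and one such $m$ as its *home* $h_n$.

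A *probe on $m$* is a block in which some *callers* play $m$ in the first half only, while at most one *listener* plays $m$ in both halves. The listener reports a call if its average reward rises by more than $\gamma/4$ from the first half to the second.

A *poll* consists of one probe for each seat in $[S]$ and each resource. Agents voting yes call in every probe. Every other agent listens in the probe of its own seat and home.

After the trials there is a poll in which the unseated agents vote yes. If it is positive, all seats are given up and the next attempt starts. Otherwise the current values of $g,\gamma,S,D$ are kept for the rest of the epoch, and the agents proceed as follows.

1. A binary search with $\lceil\log_2S\rceil$ polls finds the smallest occupied seat. Its holder is the *leader*, which announces its home with $\lceil\log_2M\rceil$ further polls.
2. For each seat there is a probe on the leader's home. The leader listens, and the holder of the seat, if it is another agent, calls. The leader now knows the occupied seats and hence $N$.
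3. For each seat there are two windows, defined next. The holder sends its home, and the leader replies with $N$ and a rank in $[N]$.

**Windows.** Some agents hold *posts*. The posts form a matching of agents to resources, which is empty at the start of the epoch.

To send $B$ bits, put $d=576g(B+L)$ and fix $2^B$ words in $\{\pm1\}^d$ at pairwise Hamming distance at least $d/4$ (Appendix B). A *window* has two parts $p=1,2$, each of $2d$ slots. In part $p$, bystanders with posts play their posts and all other agents play $p$, with one exception.

The exception occurs in the first part with $p\ne h$, where $h$ is the receiver's home. There the receiver plays $h$, while the sender plays $(p,h)$ for each symbol $+1$ and $(h,p)$ for each symbol $-1$. In each pair of slots the receiver subtracts its second reward from its first. It selects the word best correlated with these differences.

**Estimation Phase.** Round $k=1,2,\dots$ has accuracy $\varepsilon=\varepsilon_k=M2^{-k}$. The leader keeps a set $\mathcal A_k$ of allocations, starting from $\mathcal A_1=[M]^N$. Let $\mathcal E$ be the set of pairs $(n,m)$ used by members of $\mathcal A_k$. Define
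$$P=N\ln M+L,\qquad \alpha_k=\frac{NM^2L(1+\varepsilon)}{\varepsilon^2},\qquad \beta_k=\frac{NMP}{\varepsilon}+gN^2M\ln N .$$
If $\varepsilon\le1$ and $\beta_k<\alpha_k$, the round is *shared* and $c_k=\beta_k$. Otherwise it is *solo* and $c_k=\alpha_k$. Every agent can compute these quantities.

*Solo round.* By Lemma A.1, the leader can choose $v$ in the convex hull of $\{x_a:a\in\mathcal A_k\}$, positive on $\mathcal E$, with
$$\sum_{e\in\mathcal E}\frac{x_a(e)}{v(e)}\le NM\qquad(a\in\mathcal A_k). \tag{2}$$
Put
$$Z=\Big\lceil\frac{NM}{1+\varepsilon}\Big\rceil,\quad z_e=\lceil Zv(e)\rceil,\quad q=\Big\lceil\frac{8LM(1+\varepsilon)}{\varepsilon^2}\Big\rceil,\quad w_e=\sqrt{\frac{2L}{qz_e}} .$$
Form the bipartite multigraph on agents and resources with $z_e$ copies of each $e\in\mathcal E$. The rows and columns of $v$ sum to at most $1$, so all degrees are at most $Z+N$. By König's edge-colouring theorem, the edges split into $Z+N$ matchings.

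Each matching is played for $q$ slots with the unmatched agents on resource $1$, and then for $q$ slots with them on resource $2$. Thus each pair $e\in\mathcal E$ has at least $qz_e$ scheduled samples at load $1$. Let $\hat U_e$ be the average of the first $qz_e$ of them.

*Shared round.* The leader applies Lemma A.1 to the entrywise squares $x_a^2$, $a\in\mathcal A_k$. This gives at most $NM+1$ allocations with weights $\pi_i$. It lists the $i$-th allocation $\lceil NM\pi_i\rceil$ times and pads the list to length $3NM$ with members of $\mathcal A_k$. Let $V_e$ be the sum of $x_a(e)^2$ over the list. Then
$$\sum_{e\in\mathcal E}\frac{x_a(e)^2}{V_e}\le1\qquad(a\in\mathcal A_k). \tag{3}$$
Each list entry is played for $q=\lceil8P/\varepsilon^2\rceil$ slots. Summing over these slots, agent $n$ computes
$$\hat U_e=\frac1{qV_e}\sum_t x_{a^t}(e)\,r_n^t\qquad(e=(n,m)\in\mathcal E).$$

In either kind of round, the leader first sends every agent its part of the schedule (Appendix B). In a solo round this is the list of the agent's edges, each with the number of its matching. In a shared round it is the agent's resource and load in each list entry.

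After the schedule is played, each agent clips its estimates to $[-2N,2N]$ and rounds them to the nearest multiple of $2^{-k}$. It reports the resulting values $\tilde U_e$ to the leader, using $0$ outside $\mathcal E$.

**Exploitation Phase.** The leader computes $\tilde W(a)=\langle x_a,\tilde U\rangle$, a maximizer $\hat a$ of $\tilde W$ on $\mathcal A_k$, and
$$\mathcal A_{k+1}=\{a\in\mathcal A_k:\tilde W(a)\ge\tilde W(\hat a)-2\varepsilon_k\}.$$
After a solo round it also replaces the posts. Each resource $m$ used by $\hat a$ goes to an agent that maximizes $\tilde U_{n,m}-w_{n,m}$ among those with $\hat a_n=m$. New posts take effect in the next round.

The leader sends agent $n$ its resource $\hat a_n$, its post, and a flag saying whether $|\mathcal A_{k+1}|=1$. If the flag is set, $\hat a$ is played until the epoch ends. Otherwise it is played for $\lceil c_k/\varepsilon_k\rceil$ slots.

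> **Algorithm 1: SEE, as run by one agent.** Input: $M$.
>
> For $j=1,2,\dots$, clear the memory and run the following for $2^{2^j}$ slots.
>
> 1. **Seat.** Make attempts until a poll is negative. Then obtain $N$ and a rank.
> 2. For $k=1,2,\dots$:
>    - **Estimate.** Receive the schedule, play it, and report the estimates.
>    - **Exploit.** Receive a resource, a post and the flag. Play that resource for the prescribed time.
>
> The leader computes its own instructions. An agent whose instructions are ill-formed plays resource $1$ until the epoch ends.

## IV. Regret Analysis of the SEE Algorithm

We first derive the main theorem from three lemmas, and then prove the lemmas.

**Theorem IV.1.** Let $u>0$ and $\kappa=u^{-2}\ln^2(N/u)$. For every $T\ge3$, SEE satisfies the following bounds.

(a) If $\Delta>0$, then
$$R(T)\le C\Big[\frac{NM}{\Delta}+\kappa N\Big(M^2+\ln\frac M\Delta\Big)\Big]\ln T+C'\ln\ln T,$$
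where $C'$ is polynomial in $N,M,1/\Delta,1/u$.

(b) Whatever the gap,
$$R(T)\le C(\ln T)^5\min\Big\{(NM^2)^{1/3}T^{2/3}+\frac{NM^2}{u^2},\ \ N\sqrt{MT}+\frac{N^2M}{u^2}\Big\}.$$

*Proof.* At most $1+\log_2\log_2T$ epochs begin by slot $T$, and their values of $L$ sum to at most $16\log_2T$. The epochs with $H<N$ together cost at most $2NM$.

Fix an epoch with $H\ge N$. Let $\mathcal G$ be the event that none of the failures listed in Lemma IV.2 occurs in it. By that lemma, the complement of $\mathcal G$ contributes at most $M$ to the regret. Let $\sigma$ be the largest index $s$ of an attempt begun in the epoch, and put $\Lambda=\sigma^22^\sigma$.

By Lemma IV.3, $\mathbb E[\Lambda\mathbb 1_{\mathcal G}]\le CN\kappa$. On $\mathcal G$, seating costs at most $C\Lambda M^2L$, and $Ng\le8\Lambda$ if seating is completed. By Lemma IV.4, round $k$ then costs at most
$$C\Big[c_k+\Lambda M^2(k+\ln N)+\Lambda(1+\varepsilon_k)L\Big]. \tag{4}$$

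(a) Let $\bar k$ be the first $k$ with $4\varepsilon_k<\Delta$. Then $\varepsilon_{\bar k}\ge\Delta/8$ and $\bar k\le\log_2(8M/\Delta)$. By Lemma IV.4, no round follows round $\bar k$.

Rounds with $\varepsilon_k>1$ have $c_k\le2NM^2L/\varepsilon_k$, and the others have $c_k\le\beta_k$. Summing geometric series gives
$$\sum_kc_k\le4NM^2L+\frac{16NMP}{\Delta}+8\bar k\Lambda NM\ln N .$$
By (4), the regret of the epoch on $\mathcal G$ is at most
$$C\Big[\frac{NM}\Delta+\Lambda(M^2+\bar k)\Big]L+C\Big[\frac{N^2M\ln M}{\Delta}+\Lambda\bar k\,(M^2\bar k+NM\ln N)\Big].$$
Taking expectations and summing over epochs proves (a).

(b) If $T\le N/u^2$, the claim follows from $R(T)\le MT$. Otherwise $\kappa\le u^{-2}\ln^2T$ and $P\le CN\ln T$.

Rounds with $\varepsilon_k>1/2$ have $c_k\le\alpha_k\le6NM^2L$. Suppose a round with $\varepsilon_k\le1/2$ begins by slot $T$. Then $k\ge2$ and $\varepsilon_{k-1}\le 1$, so $c_k=\min(\alpha_k,\beta_k)\le4c_{k-1}$. The previous Exploitation Phase was completed, so $c_{k-1}/\varepsilon_{k-1}\le T$. Therefore
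$$c_k\le8T\varepsilon_k. \tag{5}$$
Since $c_k\ge1$, at most $C\ln T$ rounds of the epoch begin by slot $T$.

Combining (5) with $c_k\le\alpha_k$ gives
$$c_k^3\le(8T\varepsilon_k)^2\alpha_k\le96\,NM^2LT^2 .$$
Since $c_k\le\beta_k$, either $c_k\le2gN^2M\ln N$ or $c_k\le2NMP/\varepsilon_k$. In the second case (5) gives $c_k^2\le16NMPT$. Hence, for every round begun by slot $T$, the quantity (4) is at most
$$C\ln T\cdot\min\big\{(NM^2)^{1/3}T^{2/3}+\Lambda M^2,\ \ N\sqrt{MT}+\Lambda NM\big\}.$$
The cost of seating obeys the same bound. Summing over rounds, taking expectations, and summing over epochs proves (b). ∎

**Lemma IV.2.** Call each of the following a *failure*:

1. A statistic $X$, $Y$, or a listener's average over a half-block is more than $\gamma/10$ from its mean.
2. A message is decoded incorrectly.
3. In a solo round, $|\hat U_e-U_e|>w_e$ for some $e\in\mathcal E$.
4. In a shared round, $|\langle x_a,\hat U-U\rangle|>\varepsilon/2$ for some $a\in\mathcal A_k$, or $|\hat U_e-U_e|>N$ for some $e\in\mathcal E$.

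An epoch with $H\ge N$ contains a failure with probability at most $1/H$.

*Proof.* Condition on the past at the start of a block, window or schedule, and suppose no failure has occurred yet. By the deterministic part (i) of Lemma IV.3, all agents follow the same timetable and every home has $U_{n,h_n}\ge\gamma$. We use the facts in Appendix A.

Each of the $D$ independent terms averaged in $Y$ is a variable in $[0,2]$ plus noise of conditional proxy at most $4$. After centring it has proxy at most $5$. The other statistics in item 1 have smaller proxies. So each fails with probability at most $2e^{-D\gamma^2/1000}=2e^{-L}$.

A message fails with probability at most $e^{-L}$, by Appendix B. Each pair in item 3 fails with probability at most $2e^{-qz_ew_e^2/2}=2e^{-L}$.

In a shared round the estimates are unbiased, and distinct pairs use distinct noise variables. So $\langle x_a,\hat U-U\rangle$ has proxy $\sum_ex_a(e)^2/(qV_e)$, which is at most $1/q$ by (3). The union bound over $\mathcal A_k$ gives $2M^Ne^{-q\varepsilon^2/8}\le2e^{-L}$. Also $V_e\ge N^{-2}$ and $q\ge8L$, so $|\hat U_e-U_e|>N$ has probability at most $2e^{-L}$.

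Each step therefore fails with conditional probability at most $4NMe^{-L}$. At most $H$ steps begin, and $e^{-L}\le H^{-5}$. A first failure thus has probability at most $4H^{-2}\le1/H$. ∎

**Lemma IV.3.**

(i) Before the first failure, seats are distinct, homes satisfy $U_{n,h_n}\ge\gamma$, and all probes and polls give correct answers.

(ii) On $\mathcal G$, seating lasts at most $C\Lambda ML$ slots. If it is completed, $Ng\le8\Lambda$.

(iii) $\mathbb E[\Lambda\mathbb 1_{\mathcal G}]\le CN\kappa$.

*Proof.* (i) Suppose a trial has $\ell$ entrants, and put $\mu=U_{n,m}/\ell$. Then $\mathbb EX=\mu$, and
$$\mathbb EY=U_{n,m}\sum_{i=0}^{\ell-1}\binom{\ell-1}{i}\frac{2^{1-\ell}}{i+1}=2(1-2^{-\ell})\mu .$$
If (1) holds, then $\mu\ge\gamma$. If also $\ell\ge2$, then $Y-X\ge\mu/2-0.2\gamma\ge0.3\gamma$, contradicting (1). So only a sole entrant is seated, and its home has valuation at least $\gamma$. Conversely, a sole entrant with $U_{n,m}\ge2\gamma$ satisfies (1).

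In a probe, the listener's mean reward rises by $0$ if nobody calls and by at least $\gamma/2$ otherwise. The observed rise is within $0.2\gamma$ of this, so the report is correct. All agents therefore agree on the result of every poll.

(ii) An attempt lasts $4SMD\le Cs2^sML$ slots, and there are $s$ attempts with index $s$. The concluding steps use $O(\sigma)$ polls, $S$ probes, and $2S$ windows of $O(\sigma)$ bits; here we use $M\le N\le S$. The total is at most $C\sigma^22^\sigma ML$. Finally, $Ng\le Sg=8\sigma2^\sigma$.

(iii) Choose powers of two $K^*\in[2N,4N)$ and $g^*\in[4/u^2,8/u^2)$, and write $2^{s^*}=K^*g^*$. For $s\ge s^*$, the attempt with $K=K^*$ has $\gamma\le u/2$. On $\mathcal G$ it seats every sole entrant.

Draw the entry coins of all agents for this attempt in advance. In one trial, a given agent has the only successful coin with probability at least $(1-N/K)/K\ge1/(2K)$. The probability that some agent has no such trial is at most $Ne^{-4s}\le16^{-s}$. Hence $\mathbb P(\mathcal G,\sigma>s)\le16^{-s}$ for $s\ge s^*$, and
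$$\mathbb E[\Lambda\mathbb 1_{\mathcal G}]\le(s^*)^22^{s^*}+\sum_{s\ge s^*}(s+1)^22^{s+1}16^{-s}\le CN\kappa .\qquad∎$$

**Lemma IV.4.** On $\mathcal G$, round $k$ has regret at most (4). If $4\varepsilon_k<\Delta$, it is the last round of the epoch.

*Proof.* Write $\varepsilon=\varepsilon_k$. By Lemma IV.5 below, members of $\mathcal A_k$ have welfare at least $W^*-8\varepsilon$; for $k=1$ this is trivial. The same lemma shows that $\mathcal A_{k+1}=\{a^*\}$ when $4\varepsilon<\Delta$. We bound the parts of the round in turn.

*Solo schedule.* Since $1+\varepsilon\le M$, we have $N\le Z\le2NM/(1+\varepsilon)$. Define the weight of a matching as the sum of its valuations. The unmatched agents disturb only one resource, so playing a matching gives welfare at least its weight minus $1$.

Because $v$ is a convex combination of the vectors $x_a$ with $a\in\mathcal A_k$, the total weight of the matchings is
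$$\sum_ez_eU_e\ge Z\langle v,U\rangle\ge Z(W^*-8\varepsilon).$$
The regret of the schedule is therefore at most
$$2q\big[N(W^*+1)+Z(1+8\varepsilon)\big]\le36\,qNM\le C\alpha_k .$$

*Shared schedule.* Its regret is at most $3NMq\cdot8\varepsilon\le C\beta_k$, since $\varepsilon\le1$.

*Messages.* By Lemma IV.6 below, a slot used for messages costs at most $8(1+\varepsilon)$. By Appendix B, messages of total length $B$ take $O(g(B+N\ln N+NL))$ slots. Their lengths are as follows.

- A solo schedule has at most $(Z+N)M$ edges, so it needs $O(NM^2\ln N/(1+\varepsilon))$ bits.
- A shared schedule needs $O(N^2M\ln N)$ bits. As $\varepsilon\le1$, these bits cost at most $C\beta_k$.
- Reports and decisions need $O(NM(k+\ln N))$ bits.

Using $1+\varepsilon\le M$, messages cost at most
$$Cc_k+CgN\big[M^2(k+\ln N)+(1+\varepsilon)L\big].$$

*Exploitation.* If the flag is set, the only surviving allocation is optimal and the regret is zero. Otherwise Lemma IV.5 bounds the regret by $2\varepsilon\lceil c_k/\varepsilon\rceil\le Cc_k$.

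Adding the parts and using $gN\le8\Lambda$ gives (4). ∎

**Lemma IV.5.** On $\mathcal G$, $|\tilde W(a)-W(a)|\le\varepsilon_k$ for all $a\in\mathcal A_k$. Consequently $a^*\in\mathcal A_{k+1}$, $W(\hat a)\ge W^*-2\varepsilon_k$, and $W\ge W^*-4\varepsilon_k$ on $\mathcal A_{k+1}$.

*Proof.* In a solo round $qZ\ge8LNM^2/\varepsilon^2$. The Cauchy–Schwarz inequality and (2) give
$$\langle x_a,w\rangle\le\sqrt{\frac{2L}{qZ}}\Big(\sum_ex_a(e)\Big)^{1/2}\Big(\sum_e\frac{x_a(e)}{v(e)}\Big)^{1/2}\le\frac\varepsilon2 . \tag{6}$$
Clipping does not increase the error of any entry. In a shared round, on $\mathcal G$, clipping has no effect and the welfare error is at most $\varepsilon/2$. In both cases rounding adds at most $M2^{-k-1}=\varepsilon/2$.

By induction $a^*\in\mathcal A_k$, and $\tilde W(a^*)\ge W^*-\varepsilon\ge\tilde W(\hat a)-2\varepsilon$. So $a^*$ survives. The other two claims follow from $\tilde W(\hat a)\ge W^*-\varepsilon$. ∎

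**Lemma IV.6.** On $\mathcal G$, a slot used for messages in round $k$ has regret at most $8(1+\varepsilon_k)$.

*Proof.* Let $k'$ be the last solo round before $k$, and use the notation of that round. On each resource, the maximum of $\tilde U_e-w_e$ over its users in $\hat a$ is at least their average. Also $U_e\ge\tilde U_e-w_e-2^{-k'-1}$. By (6) and Lemma IV.5, the posts have weight at least
$$\langle x_{\hat a},\tilde U-w\rangle-\varepsilon_{k'}/2\ \ge\ \tilde W(\hat a)-\varepsilon_{k'}\ \ge\ W^*-2\varepsilon_{k'} .$$
If there was no earlier solo round, the final bound holds with $k'=0$ and $\varepsilon_0=M$.

In a window, every post is occupied by its holder alone, with at most four exceptions: resource $p$, the receiver's home, and the posts of the sender and receiver. So the regret is at most $2\varepsilon_{k'}+4$. Either $k'=k-1$, or round $k'+1$ was shared and therefore $\varepsilon_{k'}\le2$. Both cases give the claim. ∎

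## V. Hard Examples

In this section $N\ge8M$ and the noise is standard Gaussian. A *centralized* policy sees all rewards and chooses the whole allocation. A policy is *consistent* if $R(T)=o(T^\eta)$ for every $\eta>0$ on every instance with $u,\Delta>0$.

**Theorem V.1.** There is an absolute constant $c_0>0$ such that, for every $T$ and every centralized policy, some instance with $u\ge1/2$ has
$$R(T)\ge c_0\min\big\{T,\ (NM^2)^{1/3}T^{2/3},\ N\sqrt{MT}\big\}.$$

*Proof.* Put
$$\lambda=\Big\lfloor\frac{7N}{8M}\Big\rfloor,\quad F=N-\lambda M,\quad y=\frac{10}{9\lambda},\quad \delta=10^{-3}\min\Big\{\frac1M,\Big(\frac N{MT}\Big)^{1/3},\frac N{\sqrt{MT}}\Big\}.$$
Then $\lambda\ge3N/(4M)$ and $N/8\le F\le N/4$. It follows that $y\le1.5M/N$ and $M/7\le yF\le M$.

Each resource has $\lambda$ *anchors*, which value it at $1/2$ and all other resources at $0$. The remaining $F$ agents are *flexible*, with
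$$U_{n,m}=\tfrac12+\delta\,\mathbb 1(m=\theta_n).$$
The $\theta_n$ are independent and uniform on $[M]$. We bound the regret averaged over $\theta$.

*The benchmark.* Place each anchor on its own resource and each flexible agent on $\theta_n$. A flexible agent then has expected load at most $1+N/M\le1.5\lambda$. By Jensen's inequality,
$$\mathbb EW^*\ge M/2+0.6\,\delta yF. \tag{7}$$

*The price of low loads.* Call a resource *light* if it has fewer than $0.9\lambda$ users, and let $\psi(a)$ count the light resources. Each light resource has more than $\lambda/10$ displaced anchors. Each displaced anchor lowers the average valuation on the resource it uses by at least $1/(2N)$. So each light resource accounts for a loss of at least $3/(80M)$, while the flexible agents on it gain at most $\delta\le1/(80M)$ in total. Hence
$$W(a)\le\frac M2-\frac{\psi(a)}{40M}+\delta y\,\#\{n\text{ flexible}:a_n=\theta_n\}. \tag{8}$$
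A resource with $\ell\ge1$ users contributes $1/\ell$ to $\sum_n\ell_n(a)^{-2}$. Therefore
$$\sum_n\ell_n(a)^{-2}\le\psi(a)+My. \tag{9}$$

*An information budget.* Put $Q=40\delta M^2T+MyT$ and $I=20Q/F$. The choice of $\delta$ gives
$$\delta^2I\le M\Big(6400\,\frac{\delta^3MT}{N}+240\,\frac{\delta^2MT}{N^2}\Big)\le\frac M{400}. \tag{10}$$
For a flexible agent $n$, let $\tau_n$ be the largest $t\in\{0,\dots,T\}$ with $\sum_{t'\le t}\ell_n(a^{t'})^{-2}\le I$. Let $T_{n,m}=\#\{t\le\tau_n:a_n^t=m\}$. We claim that on every sample path
$$\sum_{t\le T}W(a^t)\le\frac{MT}2+\delta y\Big(\sum_{n\text{ flexible}}T_{n,\theta_n}+\frac{FT}{20}\Big). \tag{11}$$
If $\sum_t\psi(a^t)>40\delta M^2T$, then (8) and $yF\le M$ bound the left side by $MT/2$. Otherwise (9) gives $\sum_{t,n}\ell_n(a^t)^{-2}\le Q$. At most $F/20$ flexible agents then have $\tau_n<T$, and (11) follows from (8).

*Change of measure.* Fix a flexible agent $n$ and the other coordinates of $\theta$. Let $\mathbb P_m$ be the law of the policy's random seed and of all rewards up to slot $\tau_n$ when $\theta_n=m$. Let $\mathbb P_0$ be the same law when agent $n$ values every resource at $1/2$. The counts $T_{n,m}$ are functions of these data.

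The event $\{t\le\tau_n\}$ is determined before the rewards of slot $t$ are drawn. The chain rule therefore gives
$$\sum_{m=1}^M\mathrm{KL}(\mathbb P_0\|\mathbb P_m)=\frac{\delta^2}2\,\mathbb E_0\sum_{t\le\tau_n}\ell_n(a^t)^{-2}\le\frac{\delta^2I}2 .$$
By Pinsker's inequality, concavity of the square root, and (10),
$$\frac1M\sum_m\mathbb E_mT_{n,m}\le\frac TM+T\sqrt{\frac{\delta^2I}{4M}}\le\frac T2+\frac T{40}.$$
By (7) and (11), the average regret is at least
$$\delta yFT\,(0.6-0.525-0.05)\ge\frac{\delta MT}{280}.\qquad∎$$

**Corollary V.2.** For $N\ge8M$ and $T\ge NM^2$, the minimax regret over instances with $u\ge1/2$ is
$$\min\big\{(NM^2)^{1/3}T^{2/3},\ N\sqrt{MT}\big\}$$
up to a factor $C(\ln T)^5$, both for centralized and for fully distributed policies. For fixed $M$ this holds at every horizon $T\ge3$ once $T$ is included in the minimum.

*Proof.* For $T\ge NM^2$ we have $NM^2\le(NM^2)^{1/3}T^{2/3}\le T$. The second rate is the smaller one only if $T\ge N^4/M$, and then $N^2M\le N\sqrt{MT}$. So Theorems IV.1(b) and V.1 match. For $T<NM^2$, the minimax regret lies between $c_0T$ and $MT$. ∎

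The next example shows that the coefficient $NM/\Delta$ is necessary. It uses the method of Lai and Robbins [15]; see [16] for the analogous bound for matchings.

**Proposition V.3.** For each $\Delta\in(0,1/8]$ there is an instance with gap $\Delta$ and $u\ge1/4$ on which every consistent centralized policy has
$$\liminf_{T\to\infty}\frac{R(T)}{\ln T}\ge\frac{NM}{6\Delta}.$$

*Proof.* For $m<M$, agent $m$ values resource $m$ at $1/2$ and the others at $0$. Every agent $n\ge M$ values resource $M$ at $0$ and the others at $1/2-2\Delta$. The optimum leaves agent $m$ alone on resource $m$ for $m<M$ and sends the rest to $M$. The gap is $\Delta$, and
$$W^*-W(a)\ge2\Delta\sum_{n\ge M,\ m<M}x_a(n,m).$$

Fix $n\ge M$ and $m<M$. Raising $U_{n,m}$ by $3\Delta$ creates an instance whose unique optimum puts $n$ on $m$. The divergence from the original instance to the new one is $\frac92\Delta^2\sum_t\mathbb E\,x_{a^t}(n,m)^2$. By Lemma A.2 and $x^2\le x$,
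$$\sum_t\mathbb E\,x_{a^t}(n,m)\ge\frac{(2-o(1))\ln T}{9\Delta^2}.$$
Summing over the $(N-M+1)(M-1)\ge7NM/16$ pairs proves the claim. ∎

The last example shows that the factor $u^{-2}$ cannot be removed from either part of Theorem IV.1. Here an agent may use its index, $N$, and a shared random seed, but it sees only its own rewards.

**Proposition V.4.** For each $u\in[0,1/4]$ there are instances $U,U'$, with signal level $u$ and gaps at least $3/8$, such that every distributed policy has regret at least $\min\{T,N/u^2\}/C$ on one of them. In particular, regret can be linear when $u=0$. If $u>0$ and the policy is consistent, then $\liminf R(T)/\ln T\ge3/(4u^2)$ on $U$.

*Proof.* In $U$, agent $m<M$ values resource $m$ at $1$. Each *weak* agent $n\ge M$ values resource $1$ at $u$. All other entries are $0$. The instance $U'$ differs only in that agent $1$ values resource $M$ instead of resource $1$. The optimum sends all weak agents to $M$ under $U$ and to $1$ under $U'$. Every other allocation loses at least $3/8$.

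Let $\mathbb P^n$ and $\mathbb P'^n$ be the laws of the seed and the rewards of weak agent $n$. Let $\mathbb P_0$ be their law when the rewards are pure noise. Given the agent's past, its next reward is a mixture of unit-variance Gaussians. In each slot, the squared mean rewards of the weak agents sum to at most $u^2$. Over $T_0=\min\{T,\lfloor N/(8u^2)\rfloor\}$ slots, the chain rule and convexity give
$$\sum_{n\text{ weak}}\big[\mathrm{KL}(\mathbb P^n\|\mathbb P_0)+\mathrm{KL}(\mathbb P'^n\|\mathbb P_0)\big]\le T_0u^2\le N/8 .$$
There are at least $N/2$ weak agents, so one of them has a summand of at most $1/4$. By Pinsker's inequality, its two laws are within total variation $1/2$. In each slot $t\le T_0$, its probabilities of a wrong choice under $U$ and $U'$ thus sum to at least $1/2$. The two regrets sum to at least $3T_0/16$.

For the last claim, a weak agent's mean reward lies in $[0,u]$ on resource $1$ and is $0$ elsewhere, under both instances. By convexity,
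$$\mathrm{KL}(\mathbb P^n\|\mathbb P'^n)\le\frac{u^2}2\,\mathbb E_U\#\{t\le T:a_n^t=1\}.$$
Lemma A.2 forces at least $(2-o(1))u^{-2}\ln T$ such slots in expectation. Each costs at least $3/8$. ∎

## VI. Conclusions

Agents without identifiers, load feedback or knowledge of their number can share congested resources with logarithmic regret. When every agent values some resource appreciably, their worst-case regret matches that of a central controller up to logarithms, in the range of Corollary V.2. It grows like $T^{2/3}$ until $T\approx N^4/M$ and like $\sqrt T$ afterwards.

Unlike ENE, SEE needs no instance-dependent parameter and no idle action. It does need a bound on the noise, and its leader searches a set of up to $M^N$ allocations. A computationally efficient version remains open, as does the exact dependence on $M$ when $T<NM^2$.

## Appendix

### A. Sub-Gaussian random variables

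A centred variable $\xi$ has proxy $b$ if $\mathbb Ee^{z\xi}\le e^{bz^2/2}$ for all real $z$. Each of its tails at distance $r$ then has probability at most $e^{-r^2/(2b)}$. For independent variables with proxies $b_i$, the sum $\sum_i\omega_i\xi_i$ has proxy $\sum_i\omega_i^2b_i$. A variable confined to an interval of length $r$ has proxy $r^2/4$ after centring. See [12, Ch. 5].

### B. Details of the windows

*The code.* By Hoeffding's inequality, at most $2^de^{-d/8}$ words lie within distance $d/4$ of a given word. The greedy Gilbert–Varshamov construction therefore yields at least $e^{d/8}\ge2^B$ codewords.

*Decoding.* During transmission, at most one bystander is on the receiver's home $h$, and it stays there throughout. The $i$-th reward difference of receiver $n$ is thus $A\omega_i+\xi_i$, where $\omega$ is the word sent, the $\xi_i$ are independent with proxy $2$, and
$$A\in\{U_{n,h}/2,\ U_{n,h}/6\},\qquad A\ge\gamma/6 .$$
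Consider a word that differs from $\omega$ in $d'\ge d/4$ places. It ties or beats $\omega$ only if the sum of $A+\omega_i\xi_i$ over those places is nonpositive. This has probability at most
$$e^{-d'A^2/4}\le e^{-d\gamma^2/576}=e^{-B-L}.$$
A union bound over the codewords gives error probability at most $e^{-L}$.

*Timetable.* Within a round, agents are served in order of rank. Reports and decisions have lengths known to all. The individual schedules may differ in length, but their total has a public bound $B$ that is polynomial in $N$.

The leader first sends each agent two numbers of $\lceil\log_2(B+1)\rceil$ bits: the length of its schedule, and the total length of the preceding schedules. A window's duration is an affine function of its message length, so these numbers locate the agent's window. The sequence of schedule windows is padded to $2304g(B+NL)$ slots, with everyone acting as a bystander for $p=1$ in unused slots. The whole exchange takes $O(g(B+N\ln N+NL))$ slots, and all agents know when it ends.

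### C. The design

The following is the diagonal case of the Kiefer–Wolfowitz theorem [14].

**Lemma A.1.** Let $\mathcal X\subset[0,\infty)^{\mathcal E}$ be finite, with each coordinate positive on some member. There is a convex combination $v>0$ of at most $|\mathcal E|+1$ members such that $\sum_ex(e)/v(e)\le|\mathcal E|$ for all $x\in\mathcal X$.

*Proof.* Maximize $\sum_e\ln v(e)$ over the convex hull of $\mathcal X$. The maximizer is positive. The directional derivative towards $x$ equals $\sum_ex(e)/v(e)-|\mathcal E|$ and is nonpositive. Carathéodory's theorem bounds the number of members needed. ∎

### D. Information inequalities

We use the chain rule, data processing and joint convexity for KL divergence, together with $\mathrm{KL}(\mathcal N(\mu,1)\|\mathcal N(\mu',1))=(\mu-\mu')^2/2$. For any event $A$, the Pinsker and Bretagnolle–Huber inequalities [12, Ch. 14] state that
$$|\mathbb P(A)-\mathbb P'(A)|\le\sqrt{\mathrm{KL}(\mathbb P\|\mathbb P')/2},\qquad \mathbb P(A)+\mathbb P'(A^c)\ge\tfrac12e^{-\mathrm{KL}(\mathbb P\|\mathbb P')}.$$

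**Lemma A.2.** Suppose two instances have positive gaps and signal levels, and their optimal allocations differ at agent $n$. Under a consistent policy, any data that determine the first $T$ actions of agent $n$ have divergence at least $(1-o(1))\ln T$ between the two instances.

*Proof.* Let $A$ be the event that agent $n$ plays its optimal resource for the first instance in at most $T/2$ slots. Let primes refer to the second instance. By Markov's inequality,
$$\mathbb P(A)\le\frac{2R(T)}{\Delta T},\qquad \mathbb P'(A^c)\le\frac{2R'(T)}{\Delta'T}.$$
By consistency both are at most $T^{-1+o(1)}$. The Bretagnolle–Huber inequality completes the proof. ∎
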